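# Online Mirror Descent Without Stabilization: No Learning Rate Keeps Pace

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Bregman divergence is unbounded, online mirror descent (OMD) with the usual decreasing learning rate can have linear regret, while dual averaging and stabilized OMD have regret $O(\sqrt T)$ at all times. We determine how much of this gap a better learning rate can close. We allow every deterministic rule, including rules that are non-monotone and see the current gradient. For prediction with three or more experts, the best anytime regret of entropic OMD is $\Theta(T/\log T)$. On any convex body of dimension at least two, no steep mirror map and no rule achieve $o(\sqrt{T\log T})$. For a class of mirror maps containing all bounded steep maps and all self-concordant barriers, we find the optimal rate on every semialgebraic convex body. In dimension at least two it is $\sqrt{T\log T}$, $T^{p/(p+2)}$ or $T/\log T$, according to how flat the boundary is. In dimension one it is $\sqrt T$.

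## 1 Introduction

In online convex optimization, a player repeatedly chooses a point of a convex set and then learns a cost function. The player's *regret* is the amount by which its total cost exceeds that of the best fixed point. A regret bound is *anytime* if a single algorithm satisfies it for every number of rounds $T$.

Online mirror descent (OMD) and dual averaging (DA) differ in how they use a learning rate. OMD weights each gradient once, when it arrives. DA reweights all past gradients in every round. Orabona and Pál (2018) showed that this difference matters: with learning rate $1/\sqrt t$, entropic OMD has linear regret on the experts' problem, whereas DA has regret $O(\sqrt T)$. Fang, Harvey, Portella and Friedlander (2020) recovered the DA bound by adding to OMD a *stabilization* step, which pulls each iterate toward the initial point.

These results do not say whether the fault lies with OMD or with its tuning. A suitable constant rate gives regret $O(\sqrt T)$ at any one horizon, so one might hope that a sufficiently adaptive rate does so at all horizons. We show that this hope fails, and we compute the best rate that tuning can achieve. We consider *steep* mirror maps, such as the negative entropy, whose gradients blow up at the boundary of the feasible set.

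- With $n\ge3$ experts, every learning-rate rule for entropic OMD has regret $\Omega(T/\log T)$ for infinitely many $T$. The rate $\eta_t=1/\ln(t+1)$ matches this bound. The same holds on every polytope of dimension at least two, for every bounded steep mirror map and every self-concordant barrier.
- In dimension at least two, no choice of convex body, steep mirror map and rule gives anytime regret $o(\sqrt{T\log T})$.
- Between these extremes, the optimal rate is governed by the curvature of the feasible set. It is $\sqrt{T\log T}$ on the Euclidean ball and $T^{p/(p+2)}$ on the $\ell_p$ ball with $2<p<\infty$. A simple data-dependent rule attains these rates.
- In dimension one, and so for two experts, a rule that sees the current gradient achieves $O(\sqrt T)$.

## 2 Related work

Mirror descent is due to Nemirovski and Yudin (1983); see also Beck and Teboulle (2003). Nesterov (2009) introduced DA to avoid giving decreasing weights to new gradients. The stabilization of Fang et al. (2020) makes OMD match DA, and Jacobsen and Cutkosky (2022) use a related centering step in parameter-free algorithms.

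The closest lower bounds are those of Orabona and Pál (2018), for the entropic and the unconstrained Euclidean settings. They concern one tuning, which equals $1/\sqrt t$ on their examples. Orabona (2019) treats the rates $t^{-\alpha}$ in the unconstrained setting. Amir et al. (2020) separate entropic OMD from DA on corrupted stochastic costs, again for rates proportional to $1/\sqrt t$. Gravin, Peres and Sivan (2017) consider general schedules, but for the DA form of multiplicative weights and at the level of constants. Johnson et al. (2025) study how the anytime regret of a fixed regularizer depends on the dimension. We know of no earlier bound that rules out anytime regret $O(\sqrt T)$ for entropic OMD under all learning rates.

Several of our ingredients have precedents. Gradients orthogonal to the player's point appear in the minimax analysis of Abernethy, Bartlett, Rakhlin and Tewari (2008). Self-concordant barriers were brought to online learning by Abernethy, Hazan and Rakhlin (2008). Huang et al. (2017) showed that curvature of the feasible set can replace regularization when the sum of the gradients is large. Our rule in Section 6 uses the distance from the initial point, as does the step size of Ivgi, Hinder and Carmon (2023), though for a different purpose.

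## 3 Formal definitions

Let $\mathcal X\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. A set such as the simplex is viewed inside its affine hull. The initial point $x_1$ is an interior point. After translating and scaling, $x_1=0$ and $\mathcal X$ lies in the unit ball. Let $r\in(0,1]$ be the distance from $0$ to the boundary $\partial\mathcal X$. Norms are Euclidean; another choice would change only constants.

In round $t$ the player chooses $x_t\in\mathcal X$ and the adversary chooses $\hat g_t$ with $\|\hat g_t\|\le1$. We write $\hat g_{1:t}=\sum_{i\le t}\hat g_i$ and
$$\operatorname{Regret}(T,z)=\sum_{t=1}^T\langle\hat g_t,x_t-z\rangle .$$
Our upper bounds extend to convex Lipschitz costs by the subgradient inequality.

A **steep mirror map** is a closed, $\rho$-strongly convex function $\Phi$ with $\operatorname{int}\mathcal X\subseteq\operatorname{dom}\Phi\subseteq\mathcal X$, differentiable on $\operatorname{int}\mathcal X$, such that $\|\nabla\Phi(x)\|\to\infty$ as $x\to\partial\mathcal X$. Then $\nabla\Phi:\operatorname{int}\mathcal X\to\mathbb R^d$ is a bijection with inverse $\nabla\Phi^*$ (Rockafellar, 1970, Theorem 26.5). Following Fang et al., we write $\hat x=\nabla\Phi(x)$ and $x=\nabla\Phi^*(\hat x)$. The Bregman divergence is $D_\Phi(z,x)=\Phi(z)-\Phi(x)-\langle\hat x,z-x\rangle$.

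Subtracting an affine function from $\Phi$ does not change OMD, so we assume $\Phi(0)=0$ and $\nabla\Phi(0)=0$. For a steep map, OMD needs no projection.

> **Algorithm 1** (OMD without stabilization). Set $\hat x_1=0$. For $t=1,2,\dots$
>
> 1. Play $x_t=\nabla\Phi^*(\hat x_t)$ and receive $\hat g_t$.
> 2. Choose $\eta_t\ge0$.
> 3. Set $\hat x_{t+1}=\hat x_t-\eta_t\hat g_t$.

A **learning-rate rule** is any sequence of functions $\eta_t=\eta_t(\hat g_1,\dots,\hat g_t)\ge0$. Its worst-case regret is
$$W(T)=\sup_{\hat g_1,\dots,\hat g_T}\ \max_{z\in\mathcal X}\ \operatorname{Regret}(T,z).$$
Since zero gradients are allowed, $W$ is nonnegative and non-decreasing. For real $T$ we put $W(T)=W(\lfloor T\rfloor)$. Rules are deterministic, so an adversary that looks at $x_t$ still produces a fixed gradient sequence.

Let $h(\hat x)=\max_{z\in\mathcal X}\langle\hat x,z\rangle$, and define
$$\operatorname{gap}(\hat x)=h(\hat x)-\langle\hat x,x\rangle .$$
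A steep map is **moderate** if $\operatorname{gap}(\hat x)\le\nu$ for some $\nu\ge1$ and all $\hat x$. Convexity gives $\operatorname{gap}(\hat x)\le\sup_{z\in\mathcal X}D_\Phi(z,x_1)$. So a steep map is moderate whenever this supremum is finite, which is the case of interest in Fang et al. Self-concordant barriers are also moderate (Fact 17).

We measure the flatness of $\partial\mathcal X$ by the longest chord whose midpoint has depth at most $\delta$:
$$\omega(\delta)=\max\{\|w\| \;:\; m\pm w\in\mathcal X,\ \operatorname{dist}(m,\partial\mathcal X)\le\delta\}.$$
This is essentially the inverse of the modulus of convexity. The following properties are proven in Appendix A.

**Proposition 1.** *Let $\Phi$ be steep.*

1. *$\Phi^*$ is convex, differentiable and $1$-Lipschitz, with $\Phi^*(0)=0$ and $\Phi^*(\hat x)\ge\frac\rho2\|x\|^2$.*
2. *There is $L\ge2$ such that $\|\hat x\|\le L\lambda$ whenever $\lambda\ge1$ and $\Phi^*(\hat x)\le\lambda$.*
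3. *$\operatorname{gap}(\hat x)/\|\hat x\|\to0$ as $\|\hat x\|\to\infty$.*
4. *If $\Phi$ is moderate, then $\Phi((1-\delta)z)\le\nu\ln(1/\delta)$ for $z\in\mathcal X$ and $\delta\in(0,1]$.*
5. *If $d\ge2$, then $\sqrt{r\delta}\le\omega(\delta)\le1$ for $\delta\in(0,r]$.*

## 4 OMD with arbitrary learning rates

We first recall what stabilization achieves. Dual-stabilized OMD replaces step 3 of Algorithm 1 by $\hat x_{t+1}=\frac{\eta_{t+1}}{\eta_t}(\hat x_t-\eta_t\hat g_t)$. For steep maps it coincides with DA.

**Theorem 2** (Nesterov, 2009; Fang et al., 2020). *For positive non-increasing learning rates, DA and dual-stabilized OMD satisfy*
$$\operatorname{Regret}(T,z)\le\sum_{t=1}^T\frac{\eta_t}{2\rho}+\frac{D_\Phi(z,x_1)}{\eta_{T+1}}.$$

If $\Phi$ is bounded on $\mathcal X$, the choice $\eta_t=1/\sqrt t$ therefore gives regret $O(\sqrt T)$. Our first result is that Algorithm 1 never does so in dimension two or more.

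**Theorem 3** (All steep maps). *Let $d\ge2$. For every steep mirror map and every learning-rate rule,*
$$\limsup_{T\to\infty}\frac{W(T)}{\sqrt{T\ln T}}>0 .$$
*The left-hand side is infinite unless $\omega(\delta)=O(\sqrt\delta)$ as $\delta\to0$.*

Our main result gives the optimal rate. For $p\in[2,\infty]$, with $1/\infty=0$, define
$$R_p(T)=\begin{cases}\sqrt{T\ln T}& \text{if } p=2,\\ T^{p/(p+2)}&\text{if } 2<p<\infty,\\ T/\ln T&\text{if } p=\infty.\end{cases}$$

**Theorem 4** (Optimal anytime regret). *Let $d\ge2$ and $p\in[2,\infty]$.*

*(a) Suppose that $\omega(\delta)=\Omega(\delta^{1/p})$ as $\delta\to0$. Then every moderate mirror map and every rule satisfy $\limsup_{T\to\infty} W(T)/R_p(T)>0$. For $p=\infty$, this limit superior is at least $c_r:=r^2\ln(1+r/4)/960$.*

*(b) Suppose that $\omega(\delta)=O(\delta^{1/p})$ as $\delta\to0$. Then for every self-concordant barrier there is a rule with $W(T)=O(R_p(T))$. For $p=\infty$, every moderate map achieves this with $\eta_t=1/\ln(t+1)$.*

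Here is an informal explanation of the rate $T/\ln T$. Suppose that expert 3 trails expert 1 by $\beta$ in total cost and by $\alpha$ in log-weight. The ratio $\alpha/\beta$ is an average of past learning rates. The adversary now lets expert 3 catch up, while expert 2 falls behind twice as fast. The player has to restore the weight of expert 3, and the steps that do so also act on expert 2. Expert 2 thus ends with deficits $2\beta$ and $2\alpha$, and the old ratio is inherited.

The player can shrink this ratio by a fraction $\varepsilon$ only by reacting late, which costs regret about $\varepsilon\beta$. There are only $\log_2T$ doublings, so a player with average regret far below $1/\ln T$ can hardly shrink the ratio at all. The adversary finally converts a large ratio into regret.

Section 5 carries out these two steps for every convex body. Section 6 proves the upper bounds.

## 5 Lower bounds

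Throughout this section $d\ge2$, and a steep map and a rule are fixed.

The adversary will use only gradients in a two-dimensional subspace $\mathcal E$. Then every $\hat x_t$ lies in $\mathcal E$, and the regret depends only on orthogonal projections onto $\mathcal E$. Once $\mathcal E$ is chosen, we therefore replace $\mathcal X$ and all primal points by their projections, and $\Phi^*$ by its restriction to $\mathcal E$. This preserves the identity $x=\nabla\Phi^*(\hat x)$, the functions $h$ and $\operatorname{gap}$ on $\mathcal E$, and items 1–3 of Proposition 1. The projected set contains the disk of radius $r$ and lies in the unit disk.

Let $J$ be the counterclockwise rotation of $\mathcal E$ by $\pi/2$, and put $\det(u,v)=\langle Ju,v\rangle$.

### 5.1 Driving the dual iterate outward

We first show that low regret forces the dual iterate to grow almost linearly on some gradient sequence, as it would with a constant learning rate.

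**Proposition 5.** *Assume one of the following.*

- *$W(T)=O(T^b)$ for some $b<1$. In this case put $\sigma=0$.*
- *$W(T)\le c_rT/\ln T$ for all large $T$. In this case put $\sigma=1/4$.*

*Then there is $C$ with the following property. For every two-dimensional subspace $\mathcal E$, every unit vector $e\in\mathcal E$ and every $A\ge3$, some sequence of $t\le CA(\ln A)^\sigma$ gradients in $\mathcal E$ yields $\langle\hat x_{t+1},e\rangle\ge A$.*

For a point $y$, define
$$\Gamma_y(\hat x)=\Phi^*(\hat x)-\langle\hat x,y\rangle .$$
This is a convex function with gradient $x-y$, and $\Gamma_y(0)=0$. It plays the role of the log-weight deficit of $y$. The adversary alternates between the two reference points $0$ and $-\frac r2e$, and passes from one, $y$, to the other, $y'$, as follows.

> **Algorithm 2** (One turn, from $y$ to $y'$). In round $i$:
>
> 1. Put $a_i=x_i-y$ and play $\hat g_i=-Ja_i/\|a_i\|$.
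> 2. Stop if $y-y'$ is a nonnegative combination of $a_i$ and $a_{i+1}=x_{i+1}-y$.

The next lemma shows that a turn multiplies both deficits by the same factor, up to the player's regret.

**Lemma 6.** *Assume that $W(T)=o(T)$, and let $\{y,y'\}=\{0,-\frac r2e\}$. Suppose that after $t$ rounds $\Gamma_y(\hat x_{t+1})\ge\alpha$ and $\operatorname{Regret}(t,y)\ge-\beta$, where $\alpha,\beta>0$. Then Algorithm 2 is well defined and stops at some round $t'>t$. Moreover, for some $\kappa\in[r/4,1]$,*
$$t'-t\le\tfrac{24}r\big(\beta+W(t')\big),\tag{1}$$
$$\langle\hat x_{t'+1},y-y'\rangle\ge\kappa\alpha\qquad\text{and}\qquad\Gamma_{y'}(\hat x_{t'+1})\ge(1+\kappa)\alpha,\tag{2}$$
$$\operatorname{Regret}(t',y')\ge-(1+\kappa)\big(\beta+W(t')\big).\tag{3}$$

**Proof.** Each $\hat g_i$ is orthogonal to $a_i=\nabla\Gamma_y(\hat x_i)$. So the regret against $y$ does not change, and by convexity $\Gamma_y(\hat x_i)$ does not decrease. Convexity also gives $\langle\hat x_i,a_i\rangle\ge\Gamma_y(\hat x_i)-\Gamma_y(0)\ge\alpha$. In particular $a_i\neq0$. Since $\langle\hat x_{i+1},a_i\rangle=\langle\hat x_i,a_i\rangle$, in every round of the turn we have
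$$\langle\hat x_{i+1},a_i\rangle\ge\alpha\qquad\text{and}\qquad\langle\hat x_{i+1},a_{i+1}\rangle\ge\alpha.\tag{4}$$

We first bound the duration. If $\eta_i>0$, monotonicity of $\nabla\Phi^*$ gives $\langle Ja_i,a_{i+1}\rangle\ge0$. If $\eta_i=0$, then $a_{i+1}=a_i$. So the direction of $a_i$ turns counterclockwise by an angle in $[0,\pi]$, and (4) excludes the angle $\pi$.

Let $t'$ be any round that the turn reaches. The direction of $y-y'$ was not crossed in an earlier round, so $a_{t+1},\dots,a_{t'}$ turn by less than $2\pi$ in total. The rounds $t+1,\dots,t'$ therefore split into at most four runs, in each of which the unit vectors $\hat g_i$ lie in an arc of length $\pi/2$. The gradients of a run of length $k$ have a sum of norm at least $k/\sqrt2$.

On the other hand, for $t\le i\le t'$ and $z\in\mathcal X$,
$$\langle\hat g_{1:i},y-z\rangle=\operatorname{Regret}(i,z)-\operatorname{Regret}(i,y)\le\beta+W(t').\tag{5}$$
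The disk of radius $r/2$ around $y$ lies in $\mathcal X$, so
$$\|\hat g_{1:i}\|\le\tfrac2r\big(\beta+W(t')\big).\tag{6}$$
Each run thus has length at most $\frac{4\sqrt2}r(\beta+W(t'))$, which proves (1). Since $W(T)=o(T)$, the turn must stop.

Now let $t'$ be the stopping round, and write $y-y'=\kappa_1a_{t'}+\kappa_2a_{t'+1}$ with $\kappa_1,\kappa_2\ge0$. Since $\|a_i\|\le2$, we have $\kappa_1+\kappa_2\ge r/4$. Put $\kappa=\min\{\kappa_1+\kappa_2,1\}$. The first part of (2) follows from (4). The second follows because $\Gamma_{y'}(\hat x)=\Gamma_y(\hat x)+\langle\hat x,y-y'\rangle$.

Finally,
$$\operatorname{Regret}(t',y)-\operatorname{Regret}(t',y')=-\langle\hat g_{1:t'},y-y'\rangle .$$
By (5) with $z=x_{t'}$ and $z=x_{t'+1}$, this is at most $(\kappa_1+\kappa_2)(\beta+W(t'))$. By (6), it is also at most $\beta+W(t')$. This proves (3). ∎

**Proof of Proposition 5.** Put $K=240/r^2$, so that $c_r=\ln(1+r/4)/(4K)$. Choose an integer $T_0\ge3$ such that $W(T)\le T/K$ for $T\ge T_0$. In the second case, also require $W(T)\le c_rT/\ln T$ for $T\ge T_0$.

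The adversary first plays $-e$ as long as $\langle e,x_t\rangle<r/2$. Each such round adds more than $r/2>1/K$ to the regret against $re$, so this stage lasts $t_0<T_0$ rounds. By Proposition 1,
$$\Gamma_0(\hat x_{t_0+1})\ge\alpha_0:=\min\{1,\rho r^2/8\}.$$
Also $\operatorname{Regret}(t_0,0)\ge-\beta_0$, where $\beta_0:=T_0$.

The adversary then performs turns $j=0,1,\dots$, where the even turns go from $0$ to $-\frac r2e$ and the odd turns go back. Let turn $j$ end at round $t_{j+1}$. Lemma 6 applies to it with parameters $\alpha_j,\beta_j$, where
$$\alpha_{j+1}=(1+\kappa_j)\alpha_j,\qquad\beta_{j+1}=(1+\kappa_j)\big(\beta_j+W(t_{j+1})\big),\qquad\kappa_j\in[r/4,1].$$

**Claim 7.** *For all $j\ge0$ we have $t_{j+1}\le K\beta_j$.*

*Proof.* We have $t_j\le K\beta_j/(1+r/4)\le(1-r/5)K\beta_j$. This holds directly for $j=0$, and by induction for $j>0$. If $t_{j+1}\le T_0$, the claim is clear. Otherwise $W(t_{j+1})\le t_{j+1}/K$. Since $24/r=Kr/10$, inequality (1) gives
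$$\big(1-\tfrac r{10}\big)t_{j+1}\le t_j+\tfrac r{10}K\beta_j\le\big(1-\tfrac r{10}\big)K\beta_j .\qquad∎$$

The factors $1+\kappa_j$ cancel in the ratio $\beta_j/\alpha_j$. By Claim 7,
$$\ln\frac{\beta_j}{\alpha_j}\le\ln\frac{\beta_0}{\alpha_0}+\sum_{i<j}\frac{W(K\beta_i)}{\beta_i}.$$
Note that $K\beta_i\ge\max\{T_0,(1+r/4)^{i+1}\}$. In the first case the sum is dominated by a convergent geometric series. In the second case its $i$-th term is at most
$$\frac{c_rK}{\ln(K\beta_i)}\le\frac1{4(i+1)}.$$
In both cases $\beta_j/\alpha_j=O((j+1)^\sigma)$.

Let $j$ be the first even index with $\alpha_j\ge2A$. Then $\alpha_j\le8A$ and $j=O(\ln A)$. By (2), turn $j$ ends with $\langle\hat x_{t_{j+1}+1},e\rangle\ge\alpha_j/2\ge A$. By Claim 7,
$$t_{j+1}\le8KA\,\beta_j/\alpha_j=O\big(A(\ln A)^\sigma\big).$$
None of the constants depends on $\mathcal E$ or $e$. ∎

### 5.2 Holding the dual iterate far from the origin

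The second step converts a large dual iterate into regret against the origin. The difficulty is that the player may try to return with a few huge steps. A long chord near the boundary allows the adversary to prevent this. Define
$$c_0=\frac{r^2}{30L},\qquad B=\frac{10^7L^2}{r^3},\qquad c_1=\frac{r^2}{8\sqrt B}.$$

**Proposition 8.** *Let $0<\ell\le\omega(\delta)$ and $0<\delta\le c_0\ell$. Let $A_0\ge2$ be such that*
$$\operatorname{gap}(\hat x)\le\delta\|\hat x\|\quad\text{whenever }\|\hat x\|\ge A_0/2.\tag{7}$$
*Let $A\ge2A_0$, put $\Lambda=\ln(A/A_0)$, and let $N\ge\Lambda/\delta$ be an integer. Then there are a two-dimensional subspace $\mathcal E$ and a unit vector $e\in\mathcal E$ with the following property. From any dual iterate $\hat x\in\mathcal E$ with $\langle\hat x,e\rangle\ge2LA/r$, the adversary can in $N$ rounds increase the regret against $0$ by at least*
$$c_1\ell\sqrt{N\Lambda/\delta}.$$

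**Proof.** The adversary will confine the dual iterate to a line, and will occasionally have to change to another line. We show that many changes are needed before the line comes near the origin.

*Step 1: the plane.* Choose $m,w$ with $m\pm w\in\mathcal X$, $\|w\|=\ell$ and $\operatorname{dist}(m,\partial\mathcal X)\le\delta$. Let $\hat n$ be a unit outer normal at a boundary point nearest to $m$. Then
$$h(\hat n)\ge r,\qquad\langle\hat n,m\rangle\ge h(\hat n)-\delta,\qquad|\langle\hat n,w\rangle|\le\delta.\tag{8}$$
Since $\delta<\ell$, the space $\mathcal E=\operatorname{span}\{\hat n,w\}$ is two-dimensional. We project onto it, which preserves (8), and put $e=m/\|m\|$.

We have $\delta\le r\ell/8$. Computing in the basis $\hat n,J\hat n$ gives
$$|\det(m,w)|\ge\tfrac{7r}8\cdot\tfrac{7\ell}8-\delta\ge\tfrac{r\ell}2.\tag{9}$$
Replacing $w$ by $-w$ if needed, assume that the starting dual iterate has nonnegative inner product with $w$. For $\tau\in[0,\frac12]$, let $u(\tau)=m+\tau w$. By (8), $\langle\hat n,u(\tau)\rangle\ge h(\hat n)-2\delta\ge r/2$, so $r/2\le\|u(\tau)\|\le1$.

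*Step 2: sublevel sets.* For $\lambda\ge1$, define
$$\mathcal C_\lambda=\{\hat x\in\mathcal E:\Phi^*(\hat x)\le\lambda\},\qquad q(\lambda,\tau)=\max_{\hat x\in\mathcal C_\lambda}\langle\hat x,u(\tau)\rangle .$$
The function $q$ is convex in $\tau$, and $0<q(\lambda,\tau)\le L\lambda$. For $1\le\lambda'\le\lambda$,
$$\tfrac r2(\lambda-\lambda')\le q(\lambda,\tau)-q(\lambda',\tau)\le L(\lambda-\lambda').\tag{10}$$
The lower bound holds because $\Phi^*$ is $1$-Lipschitz. The upper bound holds because $(\lambda'/\lambda)\,\mathcal C_\lambda\subseteq\mathcal C_{\lambda'}$.

**Claim 9.** *For $\lambda\ge A_0/2$, the function $q(\lambda,\cdot)$ is $(10L\delta\lambda/r)$-Lipschitz on $[0,\frac12]$.*

*Proof.* Let $\hat x$ attain $q(\lambda,\tau)$. Then $\langle\hat x,w\rangle$ is a subgradient of $q(\lambda,\cdot)$ at $\tau$, and it suffices to bound it. The optimality conditions give $\Phi^*(\hat x)=\lambda$ and $x=k\,u(\tau)$ for some $k>0$. In particular $\|\hat x\|\ge A_0/2$. Since $\langle\hat n,x\rangle\le h(\hat n)$, we have
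$$k\le\frac{h(\hat n)}{h(\hat n)-2\delta}\le1+\frac{4\delta}r .$$
Both points $u(\tau)\pm w/2$ lie in $\mathcal X$. Using (7),
$$\tfrac12|\langle\hat x,w\rangle|\le h(\hat x)-\langle\hat x,u(\tau)\rangle=\operatorname{gap}(\hat x)+(k-1)\langle\hat x,u(\tau)\rangle\le\tfrac{5\delta}r\|\hat x\|\le\tfrac{5L\delta\lambda}r .\qquad∎$$

*Step 3: choosing two directions.* Put
$$\xi=\sqrt{\frac{\Lambda}{B\delta N}}\le\frac1{32},\qquad\varepsilon=\frac{r^2\ell\xi}8 .$$
Then $N\varepsilon$ is the regret that we have to extract.

Consider the convex function $Q(\tau)=\int_{A_0/2}^{2A}q(\lambda,\tau)\lambda^{-2}\,d\lambda$. By Claim 9 and $\ln(4A/A_0)\le3\Lambda$, it is $(30L\delta\Lambda/r)$-Lipschitz. The grid $0,4\xi,8\xi,\dots$ in $[0,\frac12]$ has at least $1/(16\xi)$ interior points. The second differences of $Q$ at these points telescope, and their sum is at most $8\xi\cdot30L\delta\Lambda/r$. Hence there is an interior grid point $\zeta$ for which
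$$\Delta(\lambda):=q(\lambda,\zeta+4\xi)+q(\lambda,\zeta-4\xi)-2q(\lambda,\zeta)\ \ge0$$
satisfies
$$\int_{A_0/2}^{2A}\frac{\Delta(\lambda)}{\lambda^2}\,d\lambda\le\frac{3840L}r\,\xi^2\delta\Lambda.\tag{11}$$

> **Algorithm 3** (Holding). Keep a label $\tau\in\{\zeta-\xi,\zeta+\xi\}$, initially arbitrary. In round $t$:
>
> 1. If $|\det(u(\tau),x_t)|<\varepsilon$, switch $\tau$ to the other label.
> 2. Play $\hat g_t=\pm Ju(\tau)$, with the sign for which $\langle\hat g_t,x_t\rangle=|\det(u(\tau),x_t)|$.

Call a level $\lambda\in[A_0,A]$ *protected* if the current dual iterate and label satisfy $\langle\hat x,u(\tau)\rangle\ge q(\lambda,\tau)$. At the start all levels are protected, since $\langle\hat x,u(\tau)\rangle\ge\langle\hat x,m\rangle\ge LA$. The player's update leaves $\langle\hat x,u(\tau)\rangle$ unchanged, whatever the learning rate. So a level can lose protection only at a switch.

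*Step 4: the effect of one switch.*

**Claim 10.** *Suppose that $A_0$ is protected at the start of round $t$ and that a switch occurs. Put $\lambda_t=\Phi^*(\hat x_t)$. Then $\lambda_t\ge A_0$ and $\langle\hat g_t,x_t\rangle\ge\varepsilon$. Every level that loses protection lies in*
$$I_t=\big[\lambda_t-\tfrac6r\Delta(\lambda_t),\ \lambda_t\big].$$

*Proof.* Let $\tau$ be the old label and $\tau'$ the new one. A level $\lambda$ that is protected before the switch satisfies $q(\lambda,\tau)\le\langle\hat x_t,u(\tau)\rangle\le q(\lambda_t,\tau)$, so $\lambda\le\lambda_t$ by (10). In particular $\|\hat x_t\|\ge\lambda_t\ge A_0$, and (7) gives $\langle\hat x_t,x_t\rangle\ge\frac r2\|\hat x_t\|$.

Write $x_t=k\,u(\tau)+k'w$. The switching condition and (9) give $|k'|<2\varepsilon/(r\ell)=r\xi/4$. Hence $k\langle\hat x_t,u(\tau)\rangle\ge\frac r4\|\hat x_t\|$. Since $0<\langle\hat x_t,u(\tau)\rangle\le\|\hat x_t\|$, we obtain $k\ge r/4$. Thus $x_t=k\,u(\tau_0)$, where $\tau_0=\tau+k'/k$ and $|\tau_0-\tau|<\xi$. It follows that $|\tau_0-\tau'|>\xi$, and so
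$$\langle\hat g_t,x_t\rangle=k\,|\tau_0-\tau'|\,|\det(m,w)|\ge\varepsilon .$$

Now let $f(s)=q(\lambda_t,s)-\langle\hat x_t,u(s)\rangle$ for $s\in[0,\frac12]$. This function is convex and nonnegative. Since $\nabla\Phi^*(\hat x_t)$ is a positive multiple of $u(\tau_0)$, the point $\hat x_t$ attains $q(\lambda_t,\tau_0)$, so $f(\tau_0)=0$.

We have $|\tau_0-\zeta|<2\xi$. Suppose that $\tau_0\ge\zeta$; the other case is symmetric. Convexity gives $f(\zeta)\le\frac13f(\zeta-4\xi)$, and therefore
$$\Delta(\lambda_t)=f(\zeta+4\xi)+f(\zeta-4\xi)-2f(\zeta)\ge\tfrac13\max\{f(\zeta+4\xi),f(\zeta-4\xi)\}\ge\tfrac13f(\tau').$$
If a level satisfies $\lambda\le\lambda_t-\frac6r\Delta(\lambda_t)$, then (10) yields
$$q(\lambda,\tau')\le q(\lambda_t,\tau')-3\Delta(\lambda_t)\le\langle\hat x_t,u(\tau')\rangle .$$
Such a level is protected after the switch. ∎

*Step 5: counting switches.* Every round that starts with $A_0$ protected adds at least $\varepsilon$ to the regret against $0$. It remains to show that $A_0$ cannot lose protection in fewer than $N$ switches.

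Consider the first time that $A_0$ is unprotected. At that time no level is protected, so the intervals $I_t$ of the switches made so far cover $[A_0,A]$. Take a minimal subcover, and let $N'$ be its size. No point lies in three of its intervals, since one of the three would be contained in the union of the other two.

By Claim 9, $\Delta(\lambda_t)\le80\xi L\delta\lambda_t/r$. Since $\xi\le1/32$ and $\delta\le c_0$, the length of $I_t$ is at most $\lambda_t/2$. Each interval of the subcover meets $[A_0,A]$, so it lies in $[A_0/2,2A]$. Moreover,
$$\int_{I_t}\frac{d\lambda}\lambda\le\frac{12\Delta(\lambda_t)}{r\lambda_t}.$$
By (10), we have $\Delta(\lambda)\ge\Delta(\lambda_t)/2$ on the subinterval $[\lambda_t-\Delta(\lambda_t)/(4L),\lambda_t]$ of $I_t$. Hence
$$\int_{I_t}\frac{\Delta(\lambda)}{\lambda^2}\,d\lambda\ge\frac{\Delta(\lambda_t)^2}{8L\lambda_t^2}\ge\frac{r^2}{1152L}\Big(\int_{I_t}\frac{d\lambda}\lambda\Big)^2 .$$
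Summing over the subcover, and using the Cauchy–Schwarz inequality and (11), we get
$$\Lambda^2\le N'\sum_t\Big(\int_{I_t}\frac{d\lambda}\lambda\Big)^2\le N'\cdot\frac{1152L}{r^2}\cdot2\cdot\frac{3840L}r\,\xi^2\delta\Lambda\le N'B\xi^2\delta\Lambda=\frac{N'}N\Lambda^2 .$$
Thus $N'\ge N$, as required. ∎

### 5.3 Combining the two strategies

Suppose that Proposition 5 applies with exponent $\sigma$. Let $\delta,\ell,A_0,A$ be as in Proposition 8, and assume that $\Lambda/\delta\le A$. Put
$$t=\lceil C'A(\ln A)^\sigma\rceil,\qquad N=\Big\lceil\frac{4t^2\delta}{c_1^2\ell^2\Lambda}\Big\rceil .\tag{12}$$
Here $C'\ge1$ is a constant large enough that Proposition 5 reaches the value $2LA/r$ within $t$ rounds, for every $\mathcal E$ and $e$. Since $c_1,\ell\le1$ and $\Lambda/\delta\le A\le t$, we have $N\ge t\ge\Lambda/\delta$.

The adversary applies Proposition 5 and then Proposition 8. After the first stage the regret against $0$ is at least $-t$. The second stage adds at least $2t$. Therefore
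$$W(2N)\ge t.\tag{13}$$

**Proof of Theorem 3.** We may assume that the limit superior is finite. Then Proposition 5 applies with $\sigma=0$. Fix $0<\delta\le c_0^2r$ and let $\ell=\omega(\delta)$. By Proposition 1, we have $\delta\le c_0\ell$, and (7) holds for some $A_0$.

As $A\to\infty$, we have $\Lambda\sim\ln A$ and $\ln(2N)\sim2\ln A$. So (12) gives $2N\ln(2N)\sim16t^2\delta/(c_1\ell)^2$. By (13),
$$\limsup_{T\to\infty}\frac{W(T)}{\sqrt{T\ln T}}\ge\frac{c_1}4\cdot\frac{\omega(\delta)}{\sqrt\delta}.$$
This holds for all small $\delta$, and $c_1$ does not depend on $\delta$. Both assertions follow. ∎

**Proof of Theorem 4(a).** The case $p=2$ is Theorem 3, so let $p>2$. Choose $c>0$ such that $\omega(\delta)\ge c\delta^{1/p}$ for small $\delta$. For large $A$, put
$$A_0=A/2,\qquad\delta=4\nu/A,\qquad\ell=c\,\delta^{1/p}.$$
Then (7) holds, $\delta\le c_0\ell$, $\Lambda=\ln2$ and $\Lambda/\delta\le A$.

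Let $p<\infty$. We may assume that $W(T)=O(R_p(T))$, so Proposition 5 applies with $\sigma=0$. Then $t=\Theta(A)$ and $N=\Theta(A^{1+2/p})$. By (13), $W(2N)=\Omega(N^{p/(p+2)})$ as $A\to\infty$.

Let $p=\infty$, and suppose that $W(T)\le c_rT/\ln T$ for all large $T$. Then Proposition 5 applies with $\sigma=1/4$, so $t=\Theta(A(\ln A)^{1/4})$ and $N=\Theta(A(\ln A)^{1/2})$. By (13), $W(2N)=\Omega(N/(\ln N)^{1/4})$, which is a contradiction. ∎

### 5.4 Remarks

The lower bounds hold for infinitely many $T$, which is exactly what excludes a better anytime bound. They are consistent with the $O(\sqrt T)$ bound for a known horizon, where a different rule is used for each $T$.

The proofs use only the dual recursion of Algorithm 1 and Proposition 1. They therefore also cover *lazy* OMD, which plays
$$x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\sum_{i\le t}\eta_i\langle\hat g_i,x\rangle+\Phi(x)\Big\},$$
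for any continuous strongly convex $\Phi$ on $\mathcal X$ with an interior minimizer. An example is gradient descent with lazy projections (Zinkevich, 2003).

## 6 Optimal learning rates

We begin with the standard OMD bound, written in terms of the size of the dual iterate.

**Lemma 11.** *For positive non-increasing learning rates and $z\in\operatorname{int}\mathcal X$,*
$$\operatorname{Regret}(T,z)\le\frac{\Phi(z)}{\eta_T}+\sum_{t=1}^T\frac{D_{\Phi^*}(\hat x_{t+1},\hat x_t)}{\eta_t}+2\sum_{t=2}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\|\hat x_t\| .$$

**Proof.** The three-point identity gives
$$\eta_t\langle\hat g_t,x_t-z\rangle=D_\Phi(z,x_t)-D_\Phi(z,x_{t+1})+D_{\Phi^*}(\hat x_{t+1},\hat x_t).$$
Divide by $\eta_t$ and sum by parts. Then use $\hat x_1=0$ and
$$D_\Phi(z,x_t)=\Phi(z)+\Phi^*(\hat x_t)-\langle\hat x_t,z\rangle\le\Phi(z)+2\|\hat x_t\|.\qquad∎$$

The last sum shows that lowering the learning rate is cheap when $\hat x_t$ is small. When $\hat x_t$ is large and the boundary is curved, a barrier keeps the iterates stable even at a high learning rate. We therefore lower the rate only when stability requires it. Given a non-increasing sequence $\varepsilon_t\in(0,1]$, let
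$$\eta_0=1,\qquad\eta_t=\min\big\{\eta_{t-1},\ \varepsilon_t(1+\|\hat x_t\|)^{2/p}\big\}.\tag{14}$$
This rule is non-increasing and does not use $\hat g_t$.

**Proposition 12.** *Let $2\le p<\infty$. Let $\Phi$ be steep, and assume that $\Phi^*$ is twice differentiable with $\|\nabla^2\Phi^*(\hat x)\|\le H(1+\|\hat x\|)^{-2/p}$ for all $\hat x$. Then for $z\in\operatorname{int}\mathcal X$, rule (14) satisfies*
$$\operatorname{Regret}(T,z)\le\frac{\Phi(z)}{\varepsilon_T}+H\sum_{t=1}^T\varepsilon_t+2\varepsilon_T^{-p/2}\int_1^{1/\varepsilon_T}\mu^{-p/2}\,d\mu .$$

**Proof.** We bound the three terms in Lemma 11. By induction $\varepsilon_t\le\eta_t\le1$, which handles the first term.

On the segment from $\hat x_t$ to $\hat x_{t+1}$ we have $1+\|\hat x\|\ge\frac12(1+\|\hat x_t\|)$. Taylor's theorem gives
$$D_{\Phi^*}(\hat x_{t+1},\hat x_t)\le H\eta_t^2(1+\|\hat x_t\|)^{-2/p}\le H\eta_t\varepsilon_t,$$
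which handles the second term.

For the third term, put $\mu_t=1/\eta_t$. If $\mu_t>\mu_{t-1}$, then (14) gives $\|\hat x_t\|\le(\eta_t/\varepsilon_t)^{p/2}\le(\varepsilon_T\mu_t)^{-p/2}$. Hence
$$(\mu_t-\mu_{t-1})\|\hat x_t\|\le\varepsilon_T^{-p/2}\int_{\mu_{t-1}}^{\mu_t}\mu^{-p/2}\,d\mu .$$
Summing over $t$ completes the proof. ∎

**Proof of Theorem 4(b).** Replacing $z\in\mathcal X$ by $(1-1/T)z$ changes the regret by at most $1$. By Proposition 1, we may thus assume that $z$ is interior and $\Phi(z)\le\nu\ln T$.

Let $p=\infty$ and $\eta_t=1/\ln(t+1)$. Then $\|\hat x_t\|\le\sum_{i<t}\eta_i=O(t/\ln t)$ and $1/\eta_t-1/\eta_{t-1}\le1/t$. Strong convexity of $\Phi$ gives $D_{\Phi^*}(\hat x_{t+1},\hat x_t)\le\eta_t^2/(2\rho)$. So each term in Lemma 11 is $O(T/\ln T)$.

Let $p<\infty$, and let $\Phi$ be a self-concordant barrier. The ball of radius $\operatorname{dist}(x,\partial\mathcal X)$ around $x$ lies in $\mathcal X$, so
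$$\operatorname{dist}(x,\partial\mathcal X)\,\|\hat x\|\le\operatorname{gap}(\hat x)\le\nu .$$
The norm of $\nabla^2\Phi^*(\hat x)=\nabla^2\Phi(x)^{-1}$ is the square of the longest semi-axis of the Dikin ellipsoid at $x$. This ellipsoid lies in $\mathcal X$ by Fact 17. Therefore
$$\|\nabla^2\Phi^*(\hat x)\|\le\omega\big(\operatorname{dist}(x,\partial\mathcal X)\big)^2=O\big((1+\|\hat x\|)^{-2/p}\big),$$
and Proposition 12 applies.

For $p>2$ the integral in Proposition 12 is bounded, and $\varepsilon_t=t^{-2/(p+2)}$ gives regret $O(T^{p/(p+2)})$. For $p=2$ the integral equals $\ln(1/\varepsilon_T)$, and $\varepsilon_t=\sqrt{(1+\ln t)/t}$ gives regret $O(\sqrt{T\ln T})$. ∎

## 7 Applications

We say that the *optimal anytime rate* is $R$ if $W(T)=O(R(T))$ can be achieved and $W(T)=o(R(T))$ cannot.

### 7.1 Prediction with expert advice

**Corollary 13.** *Suppose that $\partial\mathcal X$ contains a line segment of positive length. Then, for every moderate mirror map, the optimal anytime rate of OMD is $T/\ln T$.*

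**Proof.** The function $\omega$ is bounded below by half the length of the segment. Apply Theorem 4 with $p=\infty$. ∎

This covers every polytope of dimension at least two. In particular it covers the simplex on $n\ge3$ experts with the negative entropy, a Tsallis entropy of index in $(0,1)$, or the log-barrier. The lower bound needs only costs in $[0,1]^n$, since the adversary may play $\frac12(\vec1+\hat g_t)$. Thus no choice of the rates $\eta_t$ in the update
$$x_{t+1}(i)\ \propto\ x_t(i)\,e^{-\eta_t\hat g_t(i)}$$
gives an anytime bound $O(T^b)$ with $b<1$.

The corollary also applies to matrix multiplicative weights on $n\times n$ density matrices with $n\ge3$. For $n=2$ the feasible set is a Euclidean ball, and $\Phi^*(\hat x)=\ln\cosh\|\hat x\|$ up to scaling. This function satisfies the hypothesis of Proposition 12 with $p=2$, so the optimal anytime rate is then $\sqrt{T\ln T}$.

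### 7.2 Semialgebraic sets and $\ell_p$ balls

**Corollary 14.** *Let $d\ge2$, and optimize over all moderate mirror maps and all rules. On every semialgebraic convex body, the optimal anytime rate of OMD is $R_p$ for some $p\in[2,\infty]$. On the $\ell_p$ ball with $2\le p\le\infty$, it is $R_p$.*

**Proof.** If $\mathcal X$ is semialgebraic, then so is $\omega$, by the Tarski–Seidenberg theorem. A positive semialgebraic function of one variable is $\Theta(\delta^a)$ as $\delta\to0$, for some rational $a$ (see Bochnak, Coste and Roy, 1998). Proposition 1 forces $a\in[0,\frac12]$, so Theorem 4 applies with $p=1/a$.

For the unit $\ell_p$ ball with $p<\infty$, the chord with $m=(1-\delta)e_1$ and $w=\delta^{1/p}e_2$ shows that $\omega(\delta)\ge\delta^{1/p}$. Conversely, Clarkson's inequality gives $\|m\|_p^p+\|w\|_p^p\le1$ whenever $m\pm w$ lie in the ball. If $m$ has depth at most $\delta$, then $\|w\|_p^p\le p\delta$. Hence $\omega(\delta)=\Theta(\delta^{1/p})$, and rescaling preserves this. The case $p=\infty$ is Corollary 13. ∎

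## 8 The role of the assumptions

We finish by showing that neither the assumption $d\ge2$ nor moderateness can be removed from Theorem 4(a).

**Proposition 15.** *If $d=1$, then every steep mirror map admits a rule with $W(T)=O(\sqrt T)$.*

**Proof.** Let $z_t'$ be the iterates of projected gradient descent on $\mathcal X$ with step sizes $1/\sqrt t$. They have regret $O(\sqrt T)$ (Zinkevich, 2003). The points $z_t=(1-1/t)z_t'$ are interior, start at $z_1=x_1$, and also have regret $O(\sqrt T)$. Their total movement is $V=\sum_{t\le T}|z_{t+1}-z_t|=O(\sqrt T)$.

If $\hat g_t(x_t-z_{t+1})>0$, choose $\eta_t=(\hat x_t-\hat z_{t+1})/\hat g_t$. This is positive because $\Phi'$ is increasing, and it makes $x_{t+1}=z_{t+1}$. Otherwise choose $\eta_t=0$. In both cases $\hat g_t(x_t-z_{t+1})\le|x_{t+1}-x_t|$.

The player moves along a subsequence of $(z_t)$, so $\sum_{t\le T}|x_{t+1}-x_t|\le V$. Therefore $\sum_{t\le T}\hat g_t(x_t-z_t)\le2V$, which proves the bound. ∎

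**Proposition 16.** *Every polytope has a steep mirror map and a rule with $W(T)=O(T^{2/3})$.*

**Proof.** Write $\mathcal X=\{x:\langle\hat a_i,x\rangle\le1\text{ for all }i\}$, and define
$$F(x)=e^{\|x\|^2}\sum_i\frac1{1-\langle\hat a_i,x\rangle}\ \ge1 .$$
Let $\Phi=D_F(\cdot,0)$. The function $\ln F(x)-\|x\|^2$ is convex, so $\nabla^2F\succeq2F\cdot I$. Also $\|\nabla F\|=O(F^2)$. Hence $\Phi$ is steep, and
$$\|\nabla^2\Phi^*(\hat x)\|\le\frac1{2F(x)}=O\big((1+\|\hat x\|)^{-1/2}\big).$$
Apply Proposition 12 with $p=4$ and $\varepsilon_t=t^{-1/3}$ to the point $(1-T^{-1/3})z$, at which $\Phi=O(T^{1/3})$. Each term is $O(T^{2/3})$, and so is the cost of moving the comparison point. ∎

The map in Proposition 16 is unbounded on $\mathcal X$, and Theorem 3 still prevents any such map from reaching $O(\sqrt{T\ln T})$ on a polytope of dimension at least two. We leave open the best exponent for maps that are not moderate, as well as the expected regret of randomized rules against an oblivious adversary.

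## Appendix A. Standard facts

**Proof of Proposition 1.**

1. The gradient of $\Phi^*$ lies in $\mathcal X$, so $\Phi^*$ is $1$-Lipschitz. Also $\Phi^*(\hat x)=\langle\hat x,x\rangle-\Phi(x)=D_\Phi(0,x)\ge\frac\rho2\|x\|^2$, and $\hat x=0$ gives $x=0$.
2. Let $M=\max_{\|z\|\le r/2}\Phi(z)$. Then $\Phi^*(\hat x)\ge\frac r2\|\hat x\|-M$, so $L=2(1+M)/r$ works.
3. For $\delta\in(0,1)$, let $M_\delta$ be the maximum of $\Phi$ on the compact set $(1-\delta)\mathcal X\subset\operatorname{int}\mathcal X$. Since $\Phi\ge0$, convexity gives $\langle\hat x,(1-\delta)z-x\rangle\le M_\delta$ for $z\in\mathcal X$. Thus $\operatorname{gap}(\hat x)\le\delta\|\hat x\|+M_\delta$.
4. For $s\in[0,1)$ we have $\frac{d}{ds}\Phi(sz)=\langle\nabla\Phi(sz),z-sz\rangle/(1-s)\le\nu/(1-s)$. Integrate over $[0,1-\delta]$.
5. Let $b\in\partial\mathcal X$ have norm $r$. Take $m=(1-\delta/r)b$, and take $w\perp b$ with $\|w\|^2=r\delta$. Then $\|m\pm w\|\le r$, which gives the lower bound. The upper bound holds because $\mathcal X$ lies in the unit ball. ∎

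**Fact 17** (Nesterov and Nemirovskii, 1994, Theorem 2.5.1; Nesterov, 2004, Theorems 4.1.5 and 4.2.4). *Every convex body $\mathcal X$ has a self-concordant barrier. If $F$ is such a barrier with parameter $\vartheta$, then for every $x\in\operatorname{int}\mathcal X$:*

- *the Dikin ellipsoid $\{x+w:\langle\nabla^2F(x)w,w\rangle\le1\}$ lies in $\mathcal X$;*
- *$\langle\nabla F(x),z-x\rangle\le\vartheta$ for all $z\in\mathcal X$.*

Since $\mathcal X$ lies in the unit ball, the first property makes $F$ $1$-strongly convex. By the second, its normalization $\Phi=D_F(\cdot,0)$ is a moderate mirror map with $\nu=\vartheta+2\|\nabla F(0)\|$.
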